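# Downgrading the 1-median for all budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The downgrading 1-median problem is to raise vertex weights, within bounds and under a linear budget constraint, so that the optimal 1-median value becomes as large as possible. For one given budget, Gassner solves it in polynomial time on general graphs and in $O(n\log n)$ time on trees. We show that neither bound extends to listing the optimal value as a piecewise linear function of the budget. With arbitrary positive cost coefficients, the maximum number of breakpoints of this function is $\Theta(n^2)$ on paths, $\Theta(n^{5/2})$ on trees and $2^{\Theta(n)}$ on cycles. On trees whose weights and bounds are integers with sum at most $W$, where $W\ge n^3$, the maximum is $\Theta\big(n^2\sqrt{\min\{n,\log W\}}\big)$.

## 1 Introduction

Suppose that a depot will be placed optimally once the demands of its customers are known, and that a planner wants to know how expensive transportation can become if these demands grow. A budget limits the growth that is taken into account. Since there is rarely one correct budget, the planner asks for the worst transportation cost as a function of the budget. We call this function the *budget curve*.

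Gassner [8] computes one point of the curve by linear programming. On a tree she needs only $O(\log n)$ continuous knapsack problems and one final linear-time step. A continuous knapsack problem can be solved for all budgets by sorting once, and its optimal solutions grow with the budget. One might therefore hope to obtain the whole curve of a tree in nearly linear time.

We show that this is impossible, and we determine the worst-case size of the curve on trees up to a constant factor. In our examples a linear number of vertices must enter and leave the optimal modification $\Omega(n^{3/2})$ times each. On a single cycle the curve can have exponential size. These lower bounds are unconditional. They concern the explicit list of pieces of the curve, not the time needed for a single budget.

### 1.1 Related Problems

Downgrading has been studied for shortest paths by Fulkerson and Harding [6] and for minimum spanning trees by Frederickson and Solis-Oba [5]. Planar versions of the median problem are treated by Gassner [9] and Plastria [13]. Trajectories of optimal locations in trees were investigated by Erkut and Tansel [4] for varying demands and by Brandeau and Chiu [2] for a varying norm. We know of no earlier analysis of the number of breakpoints for downgrading the 1-median in a network.

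The closest results are geometric. Eppstein's "Ukrainian easter egg" [3], which draws on Bern et al. [1], is a three-dimensional zonotope with $n$ zones and a planar section with $\Omega(n^2)$ vertices. Rörig, Witte and Ziegler [14] describe it by a zigzag in a line arrangement that is crossed by a bundle of parallel lines. We borrow this gadget, and our quadratic bound for paths is essentially a transcription of it. The new points are that a tree can reuse the same lines for many zigzags, and that the resulting gain of $\sqrt n$ is best possible.

General parametric linear programs can have exponentially many breakpoints (Murty [12]). Our cycle uses the folding idea behind the large shadows of Klee–Minty cubes (see Gärtner et al. [7]). The work there lies in realizing the folding by distances on a cycle.

### 1.2 Problem definition and organization of the paper

An instance consists of a connected graph $G=(V,E)$ with $n$ vertices and positive edge lengths, together with weights $w_v\ge0$, bounds $u_v\ge0$ and costs $c_v>0$ for $v\in V$. Let $d$ denote the shortest path distance and put

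$$z(w)=\min_{x\in V}\sum_{v\in V}w_v\,d(v,x).$$

The budget curve is

$$Z(B)=\max\{z(w+\delta)\mid 0\le\delta\le u,\ c\cdot\delta\le B\},\qquad B\ge0 .$$

It is the value of a linear program with $B$ on the right-hand side. Hence it is concave and piecewise linear. It is also nondecreasing and eventually constant. We write $N$ for its number of breakpoints in $(0,\infty)$. An instance is called *$W$-bounded* if all $w_v$ and $u_v$ are integers and $\sum_v(w_v+u_v)\le W$, where $W$ is a positive integer. This does not restrict lengths or costs.

Section 2 deals with cycles and general graphs. Section 3 constructs trees with many breakpoints, and Section 4 proves the matching upper bound.

### 1.3 Notation

A *point* of $G$ is a vertex or an interior point of an edge. By Hakimi's theorem [10], $z(w)$ does not change if $x$ ranges over all points. In a tree, $d(v,\cdot)$ is convex along every path, and every local minimum of a function with this property is global. We write $t_+=\max\{t,0\}$.

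For $\lambda>0$ let

$$h(\lambda)=\max_{0\le\delta\le u}\big(z(w+\delta)-\lambda\,c\cdot\delta\big)=\max_{B\ge0}\big(Z(B)-\lambda B\big).$$

This function is convex and piecewise linear, and its breakpoints are the positive slopes of $Z$. The last slope of $Z$ is zero, so $h$ has exactly $N$ breakpoints.

## 2 Downgrading the 1-median on a cycle

Fix $m\ge1$ and put $s_j=3^j$. We identify a cycle of length $90m$ with $\mathbb R/90m\mathbb Z$ and write $\bar y=y+45m$ for the point opposite to $y$. There are $4m+2$ vertices.

The *near vertices* are $0,3,6,\dots,6m$. They have bound $0$, cost $1$ and weights

$$w(0)=5s_m,\qquad w(6m)=4s_m,\qquad w(6j)=3s_j\ \ (0<j<m),\qquad w(6j-3)=2s_j\ \ (1\le j\le m).$$

Their total weight is $\Omega=10s_m+3+\frac72(s_m-3)<14s_m$.

The *far vertices* are $\bar0$ and $\overline{6j-4}$, $\overline{6j-2}$ for $1\le j\le m$. They have weight $0$ and bound $\Omega$. Denote their modifications by $e$, $a_j$ and $b_j$, respectively, and the sum of all modifications by $S$. We use the coordinates

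$$P_j=\frac{2a_j+b_j}{3},\qquad Q_j=\frac{a_j+2b_j}{3},$$

so that $a_j=2P_j-Q_j$ and $b_j=2Q_j-P_j$. We also put $Q_0=e$ and $P_{m+1}=0$. The costs of the far vertices are the coefficients of the linear form

$$c\cdot\delta=\sum_{j=1}^m2^jP_j+2^{m+3}\sum_{i=0}^m\sum_{v\in V}\delta_v\,d(v,6i).\tag{1}$$

They are positive, and all data are rational numbers with $O(m)$ bits.

Let $f(x)=\sum_v(w_v+\delta_v)d(v,x)$ and $f_i=f(6i)$. For $x,y\in[0,6m]$ we have $d(x,y)=|x-y|$ and $d(x,\bar y)=45m-|x-y|$. The function $y\mapsto|6i-y|$ is affine between consecutive multiples of $6$. Splitting every weight between the two neighbouring multiples therefore gives

$$f_i=45mS+6\sum_{j=0}^m\mu_j|i-j|,\qquad \mu_j=\omega_j-Q_j-P_{j+1},\tag{2}$$

where $\omega_0=5s_m+3$, $\omega_m=5s_m$ and $\omega_j=7s_j$ for $0<j<m$. Since $\sum_j\mu_j=\Omega-S$, we obtain

$$f_{j-1}-2f_j+f_{j+1}=12\mu_j\qquad(0<j<m),\tag{3}$$

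$$f_m-f_{m-1}=6(\Omega-S-2\mu_m),\qquad f_0+f_m=6m\Omega+84mS.\tag{4}$$

Only the terms of $6j-3$, $\overline{6j-4}$ and $\overline{6j-2}$ in $f$ fail to be affine on $[6j-6,6j]$. Evaluating them yields

$$f(6j-3)=\tfrac12(f_{j-1}+f_j)+2(P_j+Q_j-3s_j).\tag{5}$$

The folding is described by the following functions on $\mathbb R$. Let $G_0=0$, and for $j\ge1$ let

$$\psi_j(Q)=\max\{3s_j-Q,\ Q/2\},\qquad \Gamma_j(P)=2^jP+G_{j-1}(7s_{j-1}-P),\qquad G_j=\Gamma_j\circ\psi_j .$$

**Lemma 1.** *The slopes of $\Gamma_j$ lie in $(0,2^{j+1})$, and those of $G_j$ lie in $(-2^{j+1},2^{j+1})$. The function $G_j$ has $2^j-1$ breakpoints in $(s_j,4s_j)$.*

*Proof.* The statements on slopes follow by induction, because $\psi_j$ has slopes $-1$ and $1/2$. The map $\psi_j$ sends each of $(s_j,2s_j)$ and $(2s_j,4s_j)$ affinely onto $(s_j,2s_j)$. The map $P\mapsto7s_{j-1}-P$ sends this interval onto $(s_{j-1},4s_{j-1})$. So every breakpoint of $G_{j-1}$ in the last interval produces two breakpoints of $G_j$. There is one more at $2s_j$, where $G_j$ turns from decreasing to increasing. ∎

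Let $F=\sum_{i=0}^m\sum_vw_vd(v,6i)$. For $\xi\in[s_m,4s_m]$ put

$$S(\xi)=\Omega-10s_m+2\xi,\qquad L(\xi)=3m\Omega+42mS(\xi),$$

$$\beta(\xi)=G_m(\xi)+2^{m+3}\big((m+1)L(\xi)-F\big).$$

**Lemma 2.** *The minimum cost of a modification $0\le\delta\le u$ with $z(w+\delta)\ge L(\xi)$ is $\beta(\xi)$.*

*Proof.* We first construct a modification of this cost. Starting with $Q_m=\xi$, set

$$P_j=\psi_j(Q_j)\ \ (j\ge1),\qquad Q_{j-1}=7s_{j-1}-P_j\ \ (j\ge2),\qquad e=\xi+3-P_1 .$$

Then $Q_j\in[s_j,4s_j]$ and $P_j\in[s_j,2s_j]$ for $1\le j\le m$. Together with $P_j\ge Q_j/2$ this gives $a_j,b_j,e\ge0$. Moreover, $\mu_0=\mu_m=5s_m-\xi$, and all other $\mu_j$ vanish. Hence $S=S(\xi)\le\Omega-2s_m$, and the upper bounds are respected.

By (2) all $f_i$ are equal, and by (4) their value is $L(\xi)$. By (5) we have $f(6j-3)\ge L(\xi)$. At a far vertex the near vertices alone contribute at least

$$39m\Omega\ \ge\ 45m\Omega-84ms_m\ \ge\ L(\xi).$$

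Thus $z(w+\delta)=L(\xi)$. Since $\sum_j2^jP_j=G_m(\xi)$, the cost is $\beta(\xi)$.

Now take any modification with $z(w+\delta)\ge L(\xi)$, and let $\sigma$ be the sum of the nonnegative numbers $f_i-L(\xi)$. From (3) we get $|\mu_j|\le\sigma$ for $0<j<m$. The second equation in (4) gives $|S-S(\xi)|\le\sigma/84$. The first one reads

$$f_m-f_{m-1}=6\big(S(\xi)-S\big)+12(Q_m-\xi),$$

so $|Q_m-\xi|\le\sigma$. Finally, (5) and $a_j\ge0$ imply $P_j\ge\psi_j(Q_j)-\sigma$.

We claim that $\sum_{i=1}^j2^iP_i\ge G_j(Q_j)-6\cdot2^j\sigma$ for $0\le j\le m$. This is clear for $j=0$. For $j\ge1$, induction and Lemma 1 give

$$\sum_{i=1}^j2^iP_i\ \ge\ 2^jP_j+G_{j-1}(Q_{j-1})-3\cdot2^j\sigma\ \ge\ \Gamma_j(P_j)-4\cdot2^j\sigma\ \ge\ G_j(Q_j)-6\cdot2^j\sigma .$$

The middle step uses $|\mu_{j-1}|\le\sigma$ if $j\ge2$, and $G_0=0$ if $j=1$.

Consequently the first sum in (1) is at least $G_m(\xi)-2^{m+3}\sigma$. The double sum in (1) equals $(m+1)L(\xi)+\sigma-F$. Hence $c\cdot\delta\ge\beta(\xi)$. ∎

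**Theorem 1.** *For every $m\ge1$ there is an instance with $N\ge2^m-1$ on a cycle with $4m+2$ vertices, and also one on a cycle with $90m$ edges of unit length. All numbers in these instances have $O(m)$ bits. On every graph $N\le8^n$.*

*Proof.* The function $L$ is affine and increasing, and $\beta$ is strictly increasing by Lemma 1. Let $s_m<\xi<4s_m$. Lemma 2 gives $Z(\beta(\xi))\ge L(\xi)$. If this inequality were strict, the budget $\beta(\xi)$ would suffice to reach $L(\xi')$ for some $\xi'>\xi$, contrary to Lemma 2. So $Z=L\circ\beta^{-1}$ on the corresponding interval of budgets, and Lemma 1 provides $2^m-1$ breakpoints.

All edge lengths are integers. By Hakimi's theorem, subdividing edges with vertices of weight and bound zero does not change $Z$. This gives the cycle with unit lengths.

For the upper bound, consider the polyhedron of all $(\delta,L)$ with $0\le\delta\le u$ and $L\le z(w+\delta)$. It is defined by $3n$ linear inequalities and so has at most $2^{3n}$ vertices. The function $h$ is a maximum of affine functions, one for each vertex. ∎

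## 3 Downgrading the 1-median in a tree: the lower bound

On a tree, the usual dualization of a knapsack constraint turns $h$ into the value of a location problem. For a point $x$ let

$$H(x,\lambda)=\sum_{v\in V}w_v\,d(v,x)+\sum_{v\in V}u_v\big(d(v,x)-\lambda c_v\big)_+ .$$

This function is convex in $x$ along every path. We call $d(v,x)-\lambda c_v$ the *excess* of $v$. The vertex $v$ is *active*, *tight* or *inactive* if its excess is positive, zero or negative. Let $\Lambda=\{d(v,y)/c_v\mid v,y\in V\}$.

**Lemma 3.** *On a tree, $h(\lambda)=\min_xH(x,\lambda)$, where $x$ ranges over all points. If $x$ attains this minimum and $\delta$ attains the maximum defining $h(\lambda)$, then $\delta_v=u_v$ for all active $v$ and $\delta_v=0$ for all inactive $v$.*

*Proof.* For all $0\le\delta\le u$ and all points $x$,

$$z(w+\delta)-\lambda\,c\cdot\delta\ \le\ \sum_vw_vd(v,x)+\sum_v\delta_v\big(d(v,x)-\lambda c_v\big)\ \le\ H(x,\lambda).\tag{6}$$

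Let $\lambda\notin\Lambda$ and let $x$ minimize $H(\cdot,\lambda)$. Put $\delta_v=u_v$ for active $v$ and $\delta_v=0$ for inactive $v$.

If $x$ is a vertex, then no vertex is tight. So $f=\sum_v(w_v+\delta_v)d(v,\cdot)$ differs from $H(\cdot,\lambda)$ by a constant near $x$. If $x$ lies inside an edge, then zero is a subgradient of $H(\cdot,\lambda)$ at $x$. The subgradients of the term $u_v(d(v,\cdot)-\lambda c_v)_+$ of a tight vertex are the numbers in $[0,u_v]$ times the slope of $d(v,\cdot)$. We can therefore choose $\delta_v\in[0,u_v]$ for the tight vertices so that $f$ has slope zero on this edge.

In both cases $x$ is a local, and hence global, minimum of $f$, and (6) holds with equality. By continuity the formula for $h$ extends to $\lambda\in\Lambda$. The second assertion is the condition for equality on the right of (6). ∎

We now construct the tree. It contains $p$ groups of vertices of cost $3$ and $p$ groups of cost $1$. Each of the $p^2$ pairs of groups gets its own leg, on which it forces the minimizer of $H$ to follow a zigzag. Every stroke of every zigzag switches $m$ further vertices on or off.

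Let $p,q,m\ge1$ be integers and put

$$Q=3q,\qquad D=Qp^2,\qquad U=m+2,\qquad M=100D^2 .$$

All initial weights are zero. The *spine* is a path on the real line with the following vertices, where $0\le i,j<p$, $0\le a,b<q$, $1\le\nu\le m$ and $\varepsilon_\nu=\nu/(m+1)$.

| vertex | coordinate | cost | bound |
|---|---|---|---|
| fast guide $(i,a)$ | $-(21D+4Qi+4a)$ | $3$ | $U$ |
| slow guide $(j,b)$ | $-(5D-4Qpj-4b-2)$ | $1$ | $U$ |
| foot $l=i+pj$ | $y_l=Q(pj-i)$ | $1$ | $0$ |
| probe $\nu$ | $13D-\varepsilon_\nu$ | $2$ | $1$ |

All coordinates are distinct. The feet lie in $(-D,D)$, with the guides to their left and the probes to their right. For $l=i+pj$ put

$$\lambda_l=8D+2Ql,\qquad \tau_l=\lambda_l+4q,\qquad K_l=q(p-i+j)-1 .$$

Foot $l$ is joined to a new leaf $t_l$ by an edge of length $M$, called *leg* $l$. The leaf has cost $M/\tau_l$, and its bound is defined by downward recursion:

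$$u_{t_l}=UK_l+m+1+\sum_{l'>l}u_{t_{l'}} .\tag{7}$$

The result is a caterpillar of maximum degree at most three with $n=2p^2+2pq+m$ vertices.

**Lemma 4.** *This instance is $2^{p^2}n^2$-bounded and has $N\ge2p^2qm$. Moreover, there are budgets $B_1>B_2>\dots>B_{2p^2q}$ such that every optimal modification is $0$ on all probes at the budgets of odd index, and $1$ on all probes at the budgets of even index.*

*Proof.* We have $UK_l+m+1\le2pqU-m$. By (7), the bounds of the leaves $t_l$ sum to at most $(2^{p^2}-1)(2pqU-m)$. The remaining bounds sum to $2pqU+m$. So the total is at most $2^{p^2}\cdot2pqU\le2^{p^2}n^2$.

Fix $l=i+pj$ and let $\lambda=\lambda_l+\theta$ with $-1\le\theta\le4q-1$. These ranges of $\lambda$ are disjoint for different $l$. For $|\eta|\le1$ consider the point on leg $l$ at distance

$$s=2\lambda+y_l-13D+\eta$$

from the foot. Since $8D-1\le\lambda\le\tau_l-1$, $\tau_l<10D$ and $D\ge3$, we have $0<s<8D$. So this is an interior point of the leg.

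Its distance to any leaf $t_{l'}$ differs from $M$ by less than $10D$. If $l'\ge l$, then $\lambda\le\tau_{l'}-1$, and hence $\lambda M/\tau_{l'}<M-10D$. If $l'<l$, then $\lambda\ge\tau_{l'}+1$, and hence $\lambda M/\tau_{l'}>M+10D$. Thus $t_{l'}$ is active for $l'\ge l$ and inactive for $l'<l$.

Substituting the coordinates gives the following excesses:

$$\begin{aligned}
\text{probe }\nu:&\quad \eta-\varepsilon_\nu,\\
\text{fast guide }(i',a'):&\quad \eta-(\theta-4a')+4Q(i'-i),\\
\text{slow guide }(j',b):&\quad \eta-(4b+2-\theta)-4Qp(j'-j).
\end{aligned}$$

In the last two lines, the part without $Q$ has absolute value at most $4q<4Q$. Hence fast guides are active for $i'>i$ and inactive for $i'<i$, while slow guides are active for $j'<j$ and inactive for $j'>j$.

The *zigzag* consists of the following $2q$ open segments, where $0\le a<q$. Along each of them $\eta$ runs through $(-1,1)$.

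- The segment $\eta=\theta-4a$ for $4a-1<\theta<4a+1$. Here the fast guide $(i,a')$ has excess $4(a'-a)$, and the slow guide $(j,b)$ has excess $2\eta-2+4(a-b)$.
- The segment $\eta=4a+2-\theta$ for $4a+1<\theta<4a+3$. Here the two excesses are $2\eta-2+4(a'-a)$ and $4(a-b)$.

In both cases exactly one guide is tight, and the active guides of these two groups are those with $a'>a$ or $b<a$. Altogether $q(p-1-i)+qj+q-1=K_l$ guides are active.

Fix $\lambda$ and pass through the zigzag point towards $t_l$. All distances increase except the distance to $t_l$. By (7), the slope of $H(\cdot,\lambda)$ just before the point is at most $m-(m+1)<0$. Just after it, the tight guide is active, and the slope is at least $U-(m+1)>0$. So the zigzag point minimizes $H(\cdot,\lambda)$, and by Lemma 3 its value is $h(\lambda)$.

Along one segment, all terms of $H$ are affine in $\lambda$ except for $\sum_\nu(\eta-\varepsilon_\nu)_+$, which has $m$ breakpoints. There are $2p^2q$ segments in total, so $N\ge2p^2qm$.

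Finally, on each of the $p^2q$ ascending segments choose one value of $\lambda$ with $\eta<0$ and one with $\eta>\varepsilon_m$. For each chosen $\lambda$ take a budget $B$ that maximizes $Z(B)-\lambda B$. These budgets are nonincreasing in $\lambda$. Every optimal modification for $B$ attains $h(\lambda)$, so Lemma 3 prescribes its values on the probes as claimed. In particular, consecutive budgets differ. ∎

**Theorem 2.** *For $n\ge8$ and $W\ge n^3$ there is a $W$-bounded instance on a caterpillar with $n$ vertices and maximum degree at most three such that*

$$N=\Omega\big(n^2\sqrt{\min\{n,\log W\}}\big).$$

*There are instances on paths with $N=\Omega(n^2)$.*

*Proof.* Let $\kappa=\min\{n/6,\frac13\log_2W\}\ge1$. Choose $p=\lfloor\sqrt\kappa\rfloor$, $q=\lfloor n/(6p)\rfloor\ge1$ and $m=n-2p^2-2pq\ge n/3$. Then $2^{p^2}n^2\le W$, and Lemma 4 gives

$$N\ \ge\ 2p^2\cdot\frac n{12p}\cdot\frac n3\ \ge\ \frac{n^2\sqrt\kappa}{36}.$$

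For paths take $p=1$, with $q$ and $m$ given by the same formulas, and reflect the probes in the only foot $y_0=0$. The graph becomes a path. No distance to a point of the leg changes, so the proof of Lemma 4 still applies. ∎

For $q=p$ and $m=p^2$ we get $n=5p^2$ and at least $2(n/5)^{5/2}$ breakpoints. In this instance each of $n/5$ vertices alternates $\Omega(n^{3/2})$ times between no modification and full modification.

## 4 Downgrading the 1-median in a tree: the upper bound

Fix an instance on a tree $T$. Throughout this section $k$ is any of the following numbers that applies:

$$k=n;\qquad k=\lfloor\log_2W\rfloor+3\ \text{ if the instance is $W$-bounded};\qquad k=1\ \text{ if $T$ is a path}.\tag{8}$$

Our aim is to show $N=O(n^2\sqrt k)$.

We may assume that the costs are pairwise distinct. Indeed, choose disjoint intervals around the breakpoints of $h$. On each of them $h$ satisfies a strict midpoint inequality. Since $h(\lambda)$ is continuous in $c$, these inequalities survive a small perturbation of the costs. So $N$ does not decrease.

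Next we break ties between minimizers. The slopes of the functions $H(\cdot,\lambda)$ along edges come from a finite set that does not depend on $\lambda$. Let $\varepsilon>0$ be smaller than the absolute value of every nonzero slope. For $W$-bounded instances we take $\varepsilon=1/2$. Add $\varepsilon$ to the weight of one vertex, and denote the new weights and the new function by $w'$ and $H'$.

No slope of $H'(\cdot,\lambda)$ is zero, and nonzero slopes of $H(\cdot,\lambda)$ keep their signs. Hence $H'(\cdot,\lambda)$ has a unique minimizer $x(\lambda)$, which also minimizes $H(\cdot,\lambda)$. By uniqueness and compactness, $x(\lambda)$ is continuous.

The point $x(\lambda)$ is a vertex or makes some vertex tight. So the graph of $x$ is covered by the sets $\{y\}\times(0,\infty)$ for $y\in V$ and the segments $\{(x,\lambda)\mid x\in e,\ d(a,x)=\lambda c_a\}$ for $a\in V$ and $e\in E$. Since the costs are distinct, any two of these share at most one point. Therefore finitely many values split $(0,\infty)$ into open intervals of two kinds:

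- $x(\lambda)$ *rests* at a vertex;
- $x(\lambda)$ is *carried* by a vertex $a$, that is, it moves inside one edge and satisfies $d(a,x(\lambda))=\lambda c_a$.

For $r\in V$ let

$$\varphi_r(\lambda)=d(r,x(\lambda))-\lambda c_r .$$

This function is continuous and piecewise linear. We will bound the number of connected components of its zero set.

Root $T$ at $r$. For a vertex $t$ with parent $y$, the component of the point set $T\setminus\{y\}$ that contains $t$ is called a *branch* with *base* $y$. Branches are open sets, and any two of them are nested or disjoint. A branch $R$ is *visited* at $\lambda$ if $x(\lambda)\in R$. The next lemma limits how often the minimizer can change between branches.

**Lemma 5.** *Let $\mathcal R$ be a family of pairwise disjoint branches.*

*(a) There are at most $n-1$ points that cut $(0,\infty)$ into open intervals, in each of which at most one member of $\mathcal R$ is visited.*

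*(b) At most $k-1$ of these points suffice to cut $(0,\infty)$ into open intervals, in each of which at most two members are visited.*

*In particular, at most $2k$ members of $\mathcal R$ are ever visited.*

*Proof.* For $R\in\mathcal R$ with base $y_R$ let

$$A_R(\lambda)=\sum_{v\in R}w'_v+\sum_{v\in R:\ d(v,y_R)>\lambda c_v}u_v,\qquad A=\sum_{R\in\mathcal R}A_R ,$$

where $v$ runs over vertices. These are nonincreasing step functions. The root lies in no branch, so $A$ has at most $n-1$ jumps.

Suppose $x(\lambda)\in R$. Then the derivative of $H'(\cdot,\lambda)$ at $y_R$ in the direction of $R$ is negative. The vertices of $R$ contribute $-A_R(\lambda)$ to it, and all other contributions are nonnegative. Another member $R'$ does not contain $y_R$, so $d(v,y_R)\ge d(v,y_{R'})$ for $v\in R'$. Hence $R'$ contributes at least $A_{R'}(\lambda)$. We conclude that

$$x(\lambda)\in R\quad\Longrightarrow\quad A_R(\lambda)>\sum_{R'\ne R}A_{R'}(\lambda).\tag{9}$$

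Between jumps of $A$ all $A_R$ are constant, and at most one of them satisfies this inequality. This proves (a), and also (b) for $k=n$. A rooted path has no three pairwise disjoint branches, which proves (b) for $k=1$.

Now let the instance be $W$-bounded. Suppose that three different members $R_1,R_2,R_3$ are visited at $\lambda_1>\lambda_2>\lambda_3$, and put $\alpha=A_{R_1}(\lambda_1)$. Monotonicity and (9) give

$$A(\lambda_1)<2\alpha,\qquad A_{R_2}(\lambda_2)>\alpha,\qquad A_{R_3}(\lambda_3)>2\alpha .$$

Therefore $A(\lambda_3)>4\alpha>2A(\lambda_1)$. The values of $2A$ are integers between $0$ and $2W+1$. They fall into the $\lfloor\log_2W\rfloor+3$ classes $\{0\},[1,2),[2,4),\dots$ Cutting at the jumps where the class changes proves (b).

Finally, a branch that is visited at all is visited during an open interval. So the last assertion follows from (b). ∎

**Lemma 6.** *The zero set of $\varphi_r$ has at most $14n\sqrt k$ components.*

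*Proof.* Call the open interval between two consecutive components a *gap*. At each end of a gap we consider the motion of $x$ just inside the gap. The slopes of $\varphi_r$ at the two ends are nonzero and have opposite signs. An end $\lambda$ satisfies $d(r,x(\lambda))=\lambda c_r$ and is of one of three types.

1. The point $x$ rests at a vertex $y$. Then $\lambda=d(r,y)/c_r$.

2. It is carried by a vertex $a$ on an edge of the path from $r$ to $a$. Then $\lambda=d(r,a)/(c_r+c_a)$.

3. It is carried by a vertex $a$ on another edge. Here $a\ne r$, since $\varphi_r$ does not vanish in the gap. The point moves in a branch $R$ that *hangs off* the path from $r$ to $a$, meaning that $R$ is disjoint from this path and its base $y$ lies on it. We give this end the *label* $(a,R)$.

For an end of type 3 we have $d(a,x)=d(r,a)+d(r,x)-2d(r,y)$ on $R\cup\{y\}$. Hence $\varphi_r$ has slope $c_a-c_r$ there, and the end satisfies

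$$L_a(\lambda)=2d(r,y),\qquad\text{where } L_a(\lambda)=d(r,a)+(c_r-c_a)\lambda .\tag{10}$$

Since $c_a\ne c_r$, the label determines $\lambda$. Note that $L_a$ does not depend on $R$.

*Choice of a family of branches.* The inclusion-minimal visited branches are pairwise disjoint, so by Lemma 5 there are at most $2k$ of them. Every visited branch contains at least one. Call a visited branch *small* if it contains at most $\sqrt k$ of them. Let $\mathcal R$ be the family of inclusion-maximal small branches. Its members are pairwise disjoint.

Fix $a$. The branches hanging off the path from $r$ to $a$ are pairwise disjoint, so at most $2\sqrt k$ of them are visited but not small. Suppose that one of them, $R$, is small but not in $\mathcal R$. Then $R$ is properly contained in some $R'\in\mathcal R$. The branch $R'$ contains the base of $R$, and hence it contains $a$. At most one member of $\mathcal R$ contains $a$, and it contains at most $\sqrt k$ pairwise disjoint visited branches. Thus for each $a$ at most $3\sqrt k$ labels $(a,R)$ with $R\notin\mathcal R$ occur.

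*Discarding gaps.* Ends of types 1 and 2, together with ends whose label has $R\notin\mathcal R$, occupy at most $2n+3n\sqrt k\le5n\sqrt k$ values of $\lambda$. Each value is an end of at most two gaps. We discard these gaps, of which there are at most $10n\sqrt k$. We also discard the at most $n-1$ gaps that contain a cut point of Lemma 5(a) for $\mathcal R$.

Only one member of $\mathcal R$ is visited during a remaining gap. So its ends have labels $(a,R)$ and $(a',R)$ with the same $R\in\mathcal R$. As the slopes have opposite signs, we may name them so that $c_a>c_r>c_{a'}$. The gap lies in one interval $I$ of Lemma 5(b). Group the remaining gaps by the pair $(I,R)$. There are at most $2k$ groups.

*Counting crossings.* Consider a group $(I,R)$ with $g$ gaps, and let $y$ be the base of $R$. A label belongs to at most two gaps. So the group involves at least $g/2$ vertices $a$ with $c_a>c_r$ and at least $g/2$ vertices $a'$ with $c_{a'}<c_r$.

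Take any such $a$ and $a'$, not necessarily from the same gap. The function $L_a$ is decreasing, $L_{a'}$ is increasing, and by (10) both take the value $2d(r,y)$ in the closure of $I$. Therefore the unique solution of $L_a(\lambda)=L_{a'}(\lambda)$ lies in the closure of $I$.

A value of $\lambda$ lies in the closures of at most two intervals, and each interval belongs to at most two groups. So every pair $(a,a')$ arises from at most four groups. There are at most $n^2/4$ pairs with $c_a>c_r>c_{a'}$. Summing over the groups gives $\sum(g/2)^2\le n^2$, and the Cauchy–Schwarz inequality yields

$$\sum g\le\sqrt{2k\cdot4n^2}<3n\sqrt k .$$

In total there are at most $13n\sqrt k+n-1$ gaps, and hence at most $14n\sqrt k$ components. ∎

**Theorem 3.** *Every instance on a tree satisfies $N\le29n^2\sqrt k$, with $k$ as in (8).*

*Proof.* Remove from $(0,\infty)$ the at most $n^2$ values in $\Lambda$ and, for every $r$, the endpoints of the components of the zero set of $\varphi_r$. By Lemma 6 at most $n^2+28n^2\sqrt k$ values are removed. Let $J$ be one of the remaining open intervals. Each $\varphi_r$ is positive throughout $J$, negative throughout $J$ or zero throughout $J$.

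If no $\varphi_r$ vanishes on $J$, then $x(\lambda)$ is always a vertex, and so it is constant. If $\varphi_a$ vanishes on $J$, then $x(\lambda)$ is never a vertex, because $J$ avoids $\Lambda$. It then stays inside one edge and is carried by $a$. In both cases every term of $h(\lambda)=H(x(\lambda),\lambda)$ is affine on $J$. So all breakpoints of $h$ are among the removed values. ∎

Theorems 2 and 3 together give the main result. For unrestricted weights we apply Theorem 2 with $W=\max\{n^3,2^n\}$.

**Theorem 4.** *The maximum number of breakpoints of the budget curve is $\Theta(n^{5/2})$ on trees with $n$ vertices and $\Theta(n^2)$ on paths. For $W$-bounded instances on trees with $W\ge n^3$ it is*

$$\Theta\big(n^2\sqrt{\min\{n,\log W\}}\big).$$

In particular, for $W=n^\gamma$ with fixed $\gamma\ge3$ the worst case on trees is $\Theta(n^2\sqrt{\log n})$, which already exceeds everything possible on paths.

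## 5 Conclusion

One point of the budget curve can be found in $O(n\log n)$ time on a tree and in polynomial time on any graph [8]. Listing the whole curve takes $\Omega(n^{5/2})$ steps on trees in the worst case, and exponentially many on cycles. The same bounds apply to any method that raises the budget from one breakpoint to the next.

Upgrading behaves differently. By Gassner's reduction, its curve is the lower envelope of $n$ continuous knapsack curves with at most $n+1$ pieces each. The lower envelope of $s$ segments has $O(s\,\alpha(s))$ pieces, where $\alpha$ is the inverse Ackermann function [11]. So the upgrading curve has $O(n^2\alpha(n))$ breakpoints on every graph.

We have not determined whether the downgrading curve of a tree can be computed in $O(n^{5/2})$ time. It would also be interesting to know its worst-case size on cycles when all costs are equal.
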